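# THE EXACT RATE OF CONVERGENCE OF PORTMANTEAU TESTS WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that portmanteau statistics approach their limiting distributions very slowly when the innovations have infinite variance. We determine the rate and show how far it can be improved. We assume a fixed number of lags, an ARMA model fitted by least squares, and IID innovations with a bounded symmetric density whose tails are Pareto up to a power-order remainder. Tests for randomness and symmetric stable innovations are included. With the usual normalization, the Kolmogorov distance to the limit is asymptotic to an explicit multiple of $\log\log n/\log n$. Another normalization gives order $1/\log n$, but none gives less than $(1-o(1))/\log n$, even if the weights of the limit law are changed and its index is varied in a compact subset of $(0,2)$. We also study the Monte-Carlo test, assuming that the index is estimated at a polynomial rate. Its size error is polynomially small for stable innovations, but is at least a negative power of $\log n$ once any amount of Gaussian noise is added to them.

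**Keywords.** ARMA models, Asymptotic expansion, Infinite variance, Lower bound, Monte-Carlo test, Portmanteau test

## 1. INTRODUCTION

Davis and Resnick (1986) showed that sample autocorrelations of series with Pareto-like tails of index $\alpha<2$, normalized by $(n/\log n)^{1/\alpha}$, converge to ratios of independent stable variables. Runde (1997) obtained the limit of the Box–Pierce statistic. Lin and McLeod (2008) added the statistic of Peña and Rodríguez (2002) and treated ARMA residuals. Like Adler et al. (1998), they found by simulation that such limits are poor approximations unless the series is very long, and they recommended a Monte-Carlo test. To our knowledge, no rate has been proved for either procedure.

The closest results concern sums of IID variables. Börgers and Greengard (2018) showed that a logarithmic factor in the normalization forces an error of order at least $1/\log n$ along a subsequence. Xu (2019) gave logarithmic upper bounds in Wasserstein distance. These results do not cover autocorrelations, where the summands are dependent and are divided by a random quantity. For sums, a stable approximation can also sometimes be improved by letting its index depend on $n$ (de Haan et al., 1999). The obstruction found here survives that device, because it comes from the dependence between numerator and denominator. Our results have a classical analogue in Hall's (1979) theorem on normal maxima, where implicit norming constants attain the optimal order $1/\log n$.

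In §2 we describe the model and the limiting distribution. In §3 we give a two-term expansion, the exact rate and the lower bounds. The Monte-Carlo test is treated in §4. The proofs are in Appendices A to E.

## 2. THE MODEL AND THE LIMITING DISTRIBUTION

### *2.1 Assumptions*

The following two assumptions are in force throughout.

**Assumption A.** The innovations $Z_t$ are IID with a bounded symmetric density $f$, and for some $0<\alpha<2$, $c_f>0$ and $\delta>0$,
$$f(z)=c_f|z|^{-1-\alpha}\{1+O(|z|^{-\delta})\},\qquad |z|\to\infty. \tag{1}$$

This holds for Student's $t_\alpha$ and, with $\delta=\alpha$, for symmetric stable laws (Zolotarev, 1986, Ch. 2). The statistics are scale invariant, so we take $c_f=\alpha/2$.

**Assumption B.** The data $X_1,\dots,X_n$ come from a stationary, causal and invertible model $\phi_{\beta_0}(B)X_t=\theta_{\beta_0}(B)Z_t$. The two polynomials have degrees exactly $p$ and $q$ and no common zero. The coefficient vector $\beta_0$ is interior to a compact set $\mathcal B$ of causal and invertible parameters. The estimate $\hat\beta$ minimizes $\sum_{t=1}^n\hat Z_t(\beta)^2$ over $\mathcal B$, where the residuals $\hat Z_t(\beta)$ are computed with zero initial values. The number of lags $m>p+q$ is fixed.

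The case $p=q=0$ is the test for randomness. Let $\hat r_k=\sum\hat Z_t\hat Z_{t+k}/\sum\hat Z_t^2$ be the residual autocorrelations at $\hat\beta$, and let $\hat{\mathbf R}=(\hat r_{|i-j|})_{0\le i,j\le m}$. We write $T_n$ for any one of the unnormalized Box–Pierce, Ljung–Box and Peña–Rodríguez statistics,
$$\sum_{k=1}^m\hat r_k^2,\qquad \sum_{k=1}^m\frac{n+2}{n-k}\,\hat r_k^2,\qquad 1-|\hat{\mathbf R}|^{1/m}. \tag{2}$$
Put $e_k=1$ for the first two and $e_k=(m+1-k)/m$ for the third.

The letters $C$, $c$ and $\rho<1$ denote positive constants that may change from line to line. They may depend on $f$, the model and $m$, but not on $n$.

### *2.2 The Limiting Distribution*

Define $a_j(\beta)$, $h_j$ and $J$ by
$$\frac{\phi_\beta(z)\theta_{\beta_0}(z)}{\theta_\beta(z)\phi_{\beta_0}(z)}=\sum_{j\ge0}a_j(\beta)z^j,\qquad h_j=-\nabla a_j(\beta_0),\qquad J=\sum_{j\ge1}h_jh_j^T. \tag{3}$$
Here $J$ is the usual ARMA information matrix, which is nonsingular under Assumption B. For $l\ge1$, let $b_l\in\mathbb R^m$ have coordinates
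$$b_{lk}=\sqrt{e_k}\,\big(1\{k=l\}-h_k^TJ^{-1}h_l\big),\qquad k=1,\dots,m, \tag{4}$$
the second term being absent if $p=q=0$. Then $|b_l|\le C\rho^l$. The $b_l$ span a space of dimension $d\ge m-p-q\ge1$, which we identify isometrically with $\mathbb R^d$.

Let $\mathcal P=\{u_1>u_2>\cdots\}$ be a Poisson process on $(0,\infty)$ with intensity $u^{-2}du$, and put
$$S_0=\sum_iu_i^{2/\alpha},\qquad \xi=\lim_{\eta\downarrow0}\Big(\sum_{u_i>\eta}u_i+\log\eta\Big). \tag{5}$$
These are the series representations of a positive $\alpha/2$-stable variable and a skewed 1-stable variable (LePage et al., 1981). They are dependent.

Let $\mu(dy)=\alpha y^{-1-\alpha}dy$ on $(0,\infty)$. Let $S_1,S_2,\dots$ be IID symmetric stable variables, independent of $\mathcal P$, with characteristic function $\exp\{-\int(1-\cos ty)\,\mu(dy)\}$. The limiting distribution function of $(n/\log n)^{2/\alpha}T_n$ is
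$$G(x)=P(|V|^2/S_0^2\le x),\qquad V=\sum_{l\ge1}b_lS_l. \tag{6}$$

**Remark 1:** For $p=q=0$, eqn. (6) is the limit given by Lin and McLeod (2008). For residuals they follow Box and Pierce (1970) in cutting the sums that define $J$ and $V$ at lag $m$, which is an approximation for large $m$. We use the exact limit for fixed $m$. The lower bounds of Theorem 2 apply to both versions.

## 3. ACCURACY OF THE ASYMPTOTIC TESTS

### *3.1 The Correction Term*

For a weight function $w$ on $(0,\infty)$, put
$$\Psi_w(\zeta)=\sum_l\int\{1-\cos(y\,b_l^T\zeta)\}\,w(y)\,\mu(dy),\qquad\zeta\in\mathbb R^d. \tag{7}$$
Thus $V$ has characteristic function $e^{-\Psi_1}$. Let $K(y)=P(|V|^2\le y)$ and $\kappa(y)=yK'(y)$. The function with Fourier transform $\alpha\Psi_{\log}e^{-\Psi_1}$ is integrable (Appendix C.1). Let $\tilde K(y)$ be its integral over $\{|z|^2\le y\}$, and define
$$H(x)=E\Big\{\tilde K(xS_0^2)-\frac4\alpha\,\xi\,\kappa(xS_0^2)\Big\}. \tag{8}$$
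This function depends on the innovation distribution only through $\alpha$.

The natural replacement for $\log n$ is the solution $L=L_n$ of
$$Le^L=n,\qquad\text{so that}\qquad L=\log n-\log\log n+o(1). \tag{9}$$
Write $G_n(x)=P\{(n/L)^{2/\alpha}T_n\le x\}$. The next result is proved in Appendices A to C.

**PROPOSITION 1.** *Under Assumptions A and B, the following hold for all large $n$.*

*(i) $H$ is bounded and continuous on $(0,\infty)$, and $H(x)\to-1$ as $x\downarrow0$.*

*(ii) If $1\le\omega\le L$ and $x\ge(\omega/L)^{4/\alpha}$, then*
$$|G_n(x)-G(x)-H(x)/L|\le C\omega^{-c}/L.$$

*(iii) If $0<\omega\le1$ and $x=(\omega/L)^{4/\alpha}$, then $G_n(x)\le C\omega^{1+c}/L+Cn^{-c}$.*

The limit in (i) is the source of the lower bounds. Relative to $G$, a probability mass of $1/L$ is missing near the origin, whatever the index, the model and the number of lags. Under $G$, the smallest values arise when one very large observation inflates the denominator. In a finite sample that observation is also multiplied by its neighbours, so it inflates the numerator too.

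### *3.2 The Exact Rate*

Let $F_n(x)=P\{(n/\log n)^{2/\alpha}T_n\le x\}$. Theorems 1 and 2 are proved in Appendix D.

**THEOREM 1.** *Under Assumptions A and B, $xG'(x)$ is positive and bounded on $(0,\infty)$. For each $x>0$,*
$$F_n(x)=G(x)+\frac2\alpha\,xG'(x)\,\frac{\log\log n}{\log n}+\frac{H(x)}{\log n}+o\Big(\frac1{\log n}\Big). \tag{10}$$
*Moreover,*
$$\sup_x|F_n(x)-G(x)|=\frac2\alpha\Big\{\sup_{x>0}xG'(x)\Big\}\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big). \tag{11}$$

**Remark 2:** By eqn. (10), the asymptotic test is eventually conservative at every fixed level, with size error of exact order $\log\log n/\log n$. Since $\log\log n$ grows so slowly, the term in $H$ may matter as much at practical series lengths.

### *3.3 Lower Bounds for Other Approximations*

One might try to improve the approximation by changing the normalization, the weights, the index or the whole law of the numerator. Call a set $\mathcal G$ of distribution functions on $(0,\infty)$ a *power family* if
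$$\Gamma(x)=c_\Gamma x^{a_\Gamma}\{1+o(1)\}\quad\text{as }x\downarrow0,\text{ uniformly in }\Gamma\in\mathcal G, \tag{12}$$
where $c_\Gamma$ and $a_\Gamma$ lie in a compact subset of $(0,\infty)$.

The main example consists of all laws of the form (6) with index $\alpha'$ in a compact subset of $(0,2)$ and with arbitrary vectors $b_l'$ of bounded dimension, scaled so that $\sum|b_l'|^{\alpha'}=1$. This is verified in Appendix D.1.

**THEOREM 2.** *Let Assumptions A and B hold.*

*(a) $\sup_x|G_n(x)-G(x)|=O(1/\log n)$.*

*(b) For every power family $\mathcal G$, and in particular for $\mathcal G=\{G\}$,*
$$\liminf_{n\to\infty}\ (\log n)\inf_{\Gamma\in\mathcal G}\ \inf_{s>0}\ \sup_x|P(sT_n\le x)-\Gamma(x)|\ \ge\ 1.$$

*(c) There is $c>0$ such that, for all large $n$ and every random variable $Y\ge0$ independent of $S_0$,*
$$\sup_x|P(T_n\le x)-P(Y/S_0^2\le x)|\ge c/\log n.$$

Thus eqn. (9) gives a normalization of optimal order. In (c), the law of $Y$ may depend on $n$ and on $f$ in any way.

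## 4. ACCURACY OF THE MONTE-CARLO TEST

We consider the procedure of Lin and McLeod (2008, Appendix B). Given an estimate $\hat\alpha\in(0,2]$, simulate $N$ independent stationary series of length $n$, with parameter $\hat\beta$ and symmetric stable innovations of index $\hat\alpha$. Refit each series, and let $k$ be the number of simulated statistics that are at least $T_n$. Reject if $(k+1)/(N+1)\le\tau$.

We fix $N$ and $\tau\in(0,1)$ with $\tau(N+1)$ an integer, and write $\tau_n$ for the probability of rejection. We assume that, for some $c>0$,
$$P(|\hat\alpha-\alpha|>n^{-c})=O(n^{-c}). \tag{13}$$
This allows $\alpha$ to be known. Appendix E gives an estimator that satisfies eqn. (13) under Assumptions A and B, and proves the next theorem.

**THEOREM 3.** *Let Assumptions A and B and eqn. (13) hold.*

*(a) If the innovations are stable, then $\tau_n=\tau+O(n^{-c})$ for some $c>0$.*

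*(b) In general, $\tau_n=\tau+O\{(\log n)^{-1-c}\}$ for some $c>0$.*

*(c) Let $Z_t$ be distributed as $S_1+\sigma S'$, where $\sigma>0$ and $S'$ is independent of $S_1$ with characteristic function $\exp(-|t|^{\alpha'})$, $\alpha<\alpha'\le2$. This law satisfies Assumption A, and there is $c>0$ such that, for all large $n$,*
$$\tau_n\ge\tau+c\,(\log n)^{-\alpha'/\alpha}.$$

Parts (a) and (b) justify preferring the Monte-Carlo test to the asymptotic test. Letting $\alpha'$ approach $\alpha$ in (c) shows that no single exponent $c$ in (b) serves for all innovation distributions. The case $\alpha'=2$ is Gaussian contamination.

**Remark 3:** An estimator calibrated on central quantiles of stable laws need not be consistent for the tail index of other laws. Part (c) shows that polynomial accuracy is lost even when this difficulty is absent.

## 5. CONCLUDING REMARK

Under our assumptions, the slow convergence seen in simulations has exact order $\log\log n/\log n$, and renormalization can remove only the factor $\log\log n$. We have not treated skewed innovations or tried to find the best exponent in Theorem 3(a).

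## APPENDIX A: LINEAR EXPANSION OF THE STATISTICS

Write $\Delta_n=O_*(n^a)$ if, for each $\epsilon>0$, there is $c>0$ with $P(|\Delta_n|>n^{a+\epsilon})=O(n^{-c})$. These symbols add and multiply in the usual way. Call $\Delta_n$ *negligible* if it is $O_*(n^{-a})$ for some $a>0$.

Put $c_l=\sum_{t=1}^{n-l}Z_tZ_{t+l}$, $r_l=c_l/c_0$, $M=\lceil\log^2n\rceil$, and
$$D_n=n^{-2/\alpha}c_0,\qquad V_n=(nL)^{-1/\alpha}\sum_{l=1}^Mb_lc_l .$$
The following is the linearization of Box and Pierce (1970), with control of the remainder.

**LEMMA 1.** *$(n/L)^{2/\alpha}T_n-|V_n|^2/D_n^2$ is negligible.*

*Proof.* For $l\ge1$, the terms of $c_l$ are orthogonal given the $|Z_t|$. For $0<s<\alpha$, Jensen's inequality and subadditivity give
$$E|c_l|^s\le E\Big(\sum_tZ_t^2Z_{t+l}^2\Big)^{s/2}\le n(E|Z_1|^s)^2. \tag{A1}$$
Take $s$ close to $\alpha$ and use $c_0\ge\max_{t\le n}Z_t^2$. This gives
$$1/c_0=O_*(n^{-2/\alpha}),\qquad \sum_{l\ge1}\rho^l|c_l|=O_*(n^{1/\alpha}),\qquad\sum_{l\ge1}\rho^l|r_l|=O_*(n^{-1/\alpha}). \tag{A2}$$

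The $a_j(\beta)$ and their derivatives decay geometrically, uniformly on $\mathcal B$. Set $\hat Z_t=0$ outside $1\le t\le n$, and put
$$\tilde Z_t=\sum_ja_j(\beta)Z_{t-j}1\{1\le t-j\le n\},\qquad \Xi=\sum_{t\le n}(\rho^{|t|}+\rho^{n-t})|Z_t|=O_*(1).$$
For $\rho$ close enough to 1, the difference $\hat Z_t-\tilde Z_t$ and its gradient are bounded by $C(\rho^{|t|}+\rho^{|n-t|})\Xi$. With $A_k(\beta)=\sum_ja_ja_{j+|k|}$, it follows that, for $0\le k\le m$,
$$\sum_t\hat Z_t(\beta)\hat Z_{t+k}(\beta)=\sum_{l\in\mathbb Z}A_{k-l}(\beta)c_{|l|}+R_k(\beta),\qquad |R_k|+|\nabla R_k|\le C\Xi^2. \tag{A3}$$

For $l\ge1$ we have $A_l(\beta_0)=0$ and $\nabla A_l(\beta_0)=-h_l$. The function $A_0=1+\sum_{j\ge1}a_j^2$ equals 1 only at $\beta_0$, where its Hessian is $2J$. Hence $A_0(\beta)\ge1+c|\beta-\beta_0|^2$ on $\mathcal B$.

Let $\Delta=\hat\beta-\beta_0$. Comparing eqn. (A3) with $k=0$ at $\hat\beta$ and at $\beta_0$ gives
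$$c|\Delta|^2\le C|\Delta|\sum_{l\ge1}\rho^l|r_l|+C\Xi^2/c_0,$$
so $\Delta=O_*(n^{-1/\alpha})$. In particular, $\hat\beta$ is interior with probability $1-O(n^{-c})$. The first-order condition and eqn. (A3) now give
$$\Delta=J^{-1}\sum_{l\ge1}h_lr_l+O_*(n^{-2/\alpha}),\qquad \hat r_k=r_k-h_k^T\Delta+O_*(n^{-2/\alpha}).$$

Expanding the determinant gives $|\hat{\mathbf R}|=1-\sum_k(m+1-k)\hat r_k^2+O(|\hat r|^3)$, where $\hat r=(\hat r_1,\dots,\hat r_m)$. So each statistic in eqn. (2) equals $\sum e_k\hat r_k^2+O(|\hat r|^3+|\hat r|^2/n)$. Therefore $(n/L)^{2/\alpha}(T_n-|\sum_lb_lr_l|^2)$ is negligible. By eqn. (A2), so is the contribution of the lags $l>M$. $\Box$

## APPENDIX B: A POISSON APPROXIMATION WITH POLYNOMIAL ERROR

Fix exponents $\nu$ and $\gamma$ with
$$\alpha/2<\nu<\min(1,2\alpha/3),\qquad\alpha<\gamma<\min(2,2\alpha,\alpha+\delta).$$
Let $Z$ and $Z'$ be independent innovations, with characteristic function $\varphi$. Then $1-\varphi(t)\le C|t|^\alpha$.

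Let $\bar\mu$ be the total variation measure of the difference between the law of $|Z|$ and $\mu$. By eqn. (1), $\bar\mu(z,\infty)\le Cz^{-\gamma}$ for all $z>0$. Hence
$$\int\min(1,t^2z^2)\,\bar\mu(dz)\le C|t|^\gamma,\qquad\int_y^\infty z^\alpha\,\bar\mu(dz)\le Cy^{\alpha-\gamma}. \tag{B1}$$
The same bounds hold with $S_1$ in place of $Z$.

### *B.1 The Approximating Vector*

Put
$$\eta=e^{-L/4}=(L/n)^{1/4},\qquad \xi_n=\sum_{u_i>\eta}u_i-\frac L4,\qquad w_n(y)=\Big(\frac12-\frac{\alpha\log y}L\Big)^+ .$$
Let $V_n^0$ have characteristic function $e^{-\Psi_{w_n}}$, and let $Z_{il},Z_{il}'$ be copies of $Z$. Take all of these independent of each other and of $\mathcal P$. Define
$$V_n^*=V_n^0+\sum_{u_i>\eta}(u_i/L)^{1/\alpha}\sum_lb_l(Z_{il}+Z'_{il}),\qquad G_n^*(x)=P(|V_n^*|^2\le xS_0^2). \tag{B2}$$
We record three groups of facts.

*Moments.* The point $u_1$ has density $u^{-2}e^{-1/u}$. Given $u_1=u$, the other points form a Poisson process on $(0,u)$. For $u\ge1$, Campbell's formulae give the following.

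- Given $u_1=u$, both $\xi_n-u$ and $\xi-u$ have mean $\log u$ and variance at most $u$.
- Given $u_1=u$, the variable $S_0-u^{2/\alpha}$ has mean $O(u^{2/\alpha-1})$ and variance $O(u^{4/\alpha-1})$.
- Given $u_1\le u$, the same statements hold for $\xi_n$, $\xi$ and $S_0$ themselves.

Also $E(\xi-\xi_n)^2=\eta$.

*Tails.* For bounded $\zeta$,
$$1-E(e^{i\zeta^TV_n^*}\mid\mathcal P)\le\Psi_{w_n}(\zeta)+C|\zeta|^\alpha\sum_{u_i>\eta}u_i/L\le C(1+|\xi_n|/L)|\zeta|^\alpha .$$
The truncation inequality for characteristic functions yields
$$P(|V_n^*|^2>y\mid\mathcal P)\le C(1+|\xi_n|/L)\,y^{-\alpha/2}. \tag{B3}$$
With the moment bounds, this shows that $V_n^*=O_*(1)$. The variables $S_0$ and $1/S_0$ are also $O_*(1)$.

*Smoothness.* For $w\ge0$, let $g_w$ denote the density with Fourier transform $e^{-\Psi_w}$. Take $w_*=\frac12 1_{(0,1]}$. The derivatives of $\Psi_{w_*}$ grow at most linearly. Since the $b_l$ span $\mathbb R^d$, we have $\Psi_{w_*}(\zeta)\ge c|\zeta|^\alpha$ for large $|\zeta|$. Thus $g_*=g_{w_*}$ is a Schwartz function.

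As $w_n\ge w_*$, the conditional law of $V_n^*$ is the convolution of $g_*$ with a probability measure. Any spherical shell of width $\epsilon$ meets a unit cube in volume at most $C\epsilon$. Summing over cubes, the shell has $g_*$-measure at most $C\epsilon$, whatever its centre and radius. Consequently
$$G_n^*(x+\epsilon)-G_n^*(x)\le E\min(1,C\sqrt\epsilon\,S_0)\le C\epsilon^{\alpha/4}. \tag{B4}$$

### *B.2 The Approximation*

**LEMMA 2.** $\sup_x|G_n(x)-G_n^*(x)|=O(n^{-c})$.

*Proof.* Fix $(s,\zeta)\in\mathbb R\times\mathbb R^d$. Put $\Lambda=1+|s|+|\zeta|$ and $\lambda_l=(nL)^{-1/\alpha}b_l^T\zeta$. We write $\doteq$ for equality up to $O(\Lambda^2n^{-c})$, uniformly in $(s,\zeta)$.

*Step 1: Reduction to one summand.* Assign each product to the larger of its two factors, by setting
$$U_t=sn^{-2/\alpha}Z_t^2+\sum_{0<|l|\le M}\lambda_{|l|}Z_tZ_{t+l}1\{|Z_{t+l}|<|Z_t|\}.$$
Then $\sum_{t=1}^nU_t=sD_n+\zeta^TV_n'$, where $V_n'-V_n$ consists of $O(M^2)$ end terms and is negligible. The variable $I_t=\min(1,|U_t|)$ satisfies
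$$I_t\le C\Lambda n^{-\nu/\alpha}\Big(|Z_t|^\nu+\sum_{0<|l|\le M}|Z_tZ_{t+l}|^\nu1\{|Z_{t+l}|<|Z_t|\}\Big).$$

Multiply out these bounds for two times $t\ne t'$. A term in which two innovations are repeated vanishes, because its indicators are contradictory. If just one innovation $y$ is repeated, it is the smaller factor in a product with some $x$ that occurs once, and $|x|y^2\le|xy|^{3/2}$. Since $3\nu/2<\alpha$, every term has bounded expectation. Thus
$$(EI_t)^2+EI_tI_{t'}\le C\Lambda^2M^2n^{-2\nu/\alpha}.$$

Let $\chi=E(e^{iU_0}-1)$ and $\Phi_j=E\exp(i\sum_{t=1}^jU_t)$, so that
$$\Phi_j-\Phi_{j-1}=E\Big\{(e^{iU_j}-1)\exp\Big(i\sum_{t=1}^{j-1}U_t\Big)\Big\}.$$
Delete the terms with $t\ge j-2M$ from the exponent, factor the expectation by independence, and restore those terms in the second factor. This gives
$$|\Phi_j-(1+\chi)\Phi_{j-1}|\le C\Lambda^2M^3n^{-2\nu/\alpha}.$$
Both $1+\chi$ and $e^\chi$ have modulus at most 1, and they differ by $O(|\chi|^2)$. As $2\nu>\alpha$, we conclude that $\Phi_n\doteq e^{n\chi}$.

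Conditioning on $Z_0$ shows that
$$\chi=E\Big[e^{isn^{-2/\alpha}Z^2}\prod_{l\le M}\{1-j_l(Z)\}^2-1\Big],\qquad j_l(z)=E(1-\cos\lambda_lzZ';\,|Z'|<|z|).$$
We split this expectation at $|Z|=z_n=(\eta n)^{1/\alpha}$.

*Step 2: The range $|Z|\le z_n$.* We have $|1-j_l|\le1$ and $\sum_lj_l(z)\le C\Lambda(n^{-1/\alpha}|z|)^\nu$. So on this range the integrand is
$$-2\sum_{l\le M}j_l(Z)+O\{\Lambda^2(n^{-1/\alpha}|Z|)^{2\nu}\}.$$
The remainder contributes $O(\Lambda^2\eta^{2\nu/\alpha-1})$ to $n\chi$. By exchangeability of $Z$ and $Z'$, the main term contributes
$$-n\sum_{l\le M}E(1-\cos\lambda_lZZ';\ |Z|\le z_n,\ |Z'|\le z_n).$$
Replace the laws of $|Z'|$ and $|Z|$ by $\mu$, one after the other. By eqn. (B1), the cost is at most
$$Cn\sum_l|\lambda_l|^\gamma z_n^{\gamma-\alpha}\le C\Lambda^2\eta^{\gamma/\alpha-1}.$$
The image under multiplication of $\mu\otimes\mu$ on $(0,z_n]^2$ is $\log^+(z_n^{2\alpha}v^{-\alpha})\,\mu(dv)$. Substitute $v=(nL)^{1/\alpha}y$ and use $n/L=e^L$. The contribution of this range to $n\chi$ is then
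$$\doteq-\sum_{l\le M}\int\{1-\cos(y\,b_l^T\zeta)\}\,w_n(y)\,\mu(dy). \tag{B5}$$

*Step 3: The range $|Z|>z_n$.* Here $1-j_l(Z)=\varphi(\lambda_lZ)+O(z_n^{-\alpha})$. Making this replacement changes $n\chi$ by $O(nMz_n^{-2\alpha})=O(Mn^{-1/2})$.

The new integrand is bounded by $C\Lambda^2|Z|^\alpha/n$. By eqn. (B1), replacing the law of $|Z|$ by $\mu$ costs $O(\Lambda^2z_n^{\alpha-\gamma})$. With $u=z^\alpha/n$, the contribution of this range is
$$\doteq\int_\eta^\infty\Big[e^{isu^{2/\alpha}}\prod_{l\le M}\varphi\{(u/L)^{1/\alpha}b_l^T\zeta\}^2-1\Big]\frac{du}{u^2}. \tag{B6}$$

*Step 4: Conclusion.* Including the lags $l>M$ changes eqns. (B5) and (B6) by $O(\Lambda^2\rho^{\nu M}/\eta)\doteq0$. Their sum is then the characteristic exponent of $(S_0^\eta,V_n^*)$, where $S_0^\eta=\sum_{u_i>\eta}u_i^{2/\alpha}$. This exponent and $n\chi$ both have nonpositive real part. So the characteristic functions of $(D_n,V_n')$ and $(S_0^\eta,V_n^*)$ differ by $O(\Lambda^2n^{-c})$.

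Add independent $N(0,h^2\mathbf 1_{d+1})$ noise to both vectors. By Fourier inversion, the resulting densities differ by at most $Cn^{-c}h^{-d-3}$. Their $L^1$ distance on the ball of radius $1/h$ is therefore at most $Cn^{-c}h^{-2d-4}$. Take $h=n^{-c'}$ with $c'$ small. The second vector is $O_*(1)$, so the total variation distance between the smoothed laws is polynomially small.

Now use a maximal coupling, together with $E(S_0-S_0^\eta)=O(\eta^{2/\alpha-1})$. We obtain a coupling in which $(D_n,V_n)-(S_0,V_n^*)$ is negligible. Then $|V_n|^2/D_n^2-|V_n^*|^2/S_0^2$ is negligible as well. Lemma 1 and eqn. (B4) complete the proof. $\Box$

## APPENDIX C: PROOF OF PROPOSITION 1

By Lemma 2, it suffices to prove parts (ii) and (iii) for $G_n^*$.

### *C.1 Perturbation of the Weight*

Let $\|g\|_{(j)}$ be the sum of the $L^1$ norms of the partial derivatives of $g$ of orders $0$ to $j$. Let $[w]=\sup_y|w(y)|/(1+|\log y|)$. The operator
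$$\mathcal L_wg(z)=\frac12\sum_l\int\{g(z+yb_l)+g(z-yb_l)-2g(z)\}\,w(y)\,\mu(dy)$$
has Fourier multiplier $-\Psi_w$. The second difference has $L^1$ norm at most $C\min(1,y^2|b_l|^2)\|g\|_{(2)}$. Hence
$$\|\mathcal L_wg\|_{(j)}\le C_j[w]\,\|g\|_{(j+2)}. \tag{C1}$$

If $w\ge w_*$, then $\|g_w\|_{(j)}\le\|g_*\|_{(j)}$. If $1+v\ge w_*$, Taylor's formula applied to the Fourier transforms gives
$$g_{1+v}=g_1+\mathcal L_vg_1+\int_0^1(1-t)\,\mathcal L_v^2g_{1+tv}\,dt. \tag{C2}$$
The last term has $L^1$ norm at most $C[v]^2$. Eqn. (C1) also shows that $\tilde K(y)=\int_{|z|^2\le y}\mathcal L_{-\alpha\log}\,g_1$ is bounded and continuous, with $\tilde K(0)=0$.

For a constant weight $t$, scaling gives $\int_{|z|^2\le y}g_t=K(t^{-2/\alpha}y)$. Differentiating once at $t=1$ gives
$$\int_{|z|^2\le y}\mathcal L_1g_1=-\frac2\alpha\,\kappa(y).$$
Differentiating again shows that $\kappa(y)$ is bounded and Lipschitz as a function of $\log y$. It follows that
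$$\kappa(y)^2\le C\int_y^\infty\kappa(t)\frac{dt}t=C\{1-K(y)\}\le Cy^{-\alpha/2}.$$
Since $g_1$ is bounded, we also have $\kappa(y)\le Cy^{d/2}$. Therefore
$$0\le\kappa(y)\le C\min(y^{1/2},y^{-\alpha/4}). \tag{C3}$$

### *C.2 Proof of (i)*

The term $E\tilde K(xS_0^2)$ is bounded and continuous, and tends to zero with $x$. The same is true of $E\{\xi\kappa(xS_0^2);u_1\le1\}$.

For the remaining part, write $\bar S=S_0/u_1^{2/\alpha}\ge1$ and substitute $u=tx^{-\alpha/4}$:
$$E\{\xi\kappa(xS_0^2);u_1>1\}=\int_{x^{\alpha/4}}^\infty E\Big\{\frac\xi u\,\kappa(t^{4/\alpha}\bar S^2)\ \Big|\ u_1=u\Big\}e^{-1/u}\,\frac{dt}t .$$
By §B.1, the conditional second moments of $\xi/u$ and $\bar S$ are bounded for $u\ge1$, and both variables tend to 1 in $L^2$ as $u\to\infty$. By eqn. (C3), the conditional expectation of the absolute value is at most $C\min(t^{2/\alpha},1/t)$. So the integral is bounded in $x$. As $x\downarrow0$, dominated convergence shows that it tends to
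$$\int_0^\infty\kappa(t^{4/\alpha})\frac{dt}t=\frac\alpha4\int_0^\infty K'(y)\,dy=\frac\alpha4.$$
Hence $H(0+)=-1$. Continuity follows from the integrable bound $|\xi|\kappa(xS_0^2)\le Cx^{-\alpha/4}|\xi|/u_1$ on $\{u_1>1\}$. $\Box$

### *C.3 Proof of (ii)*

Condition on $\mathcal P$. Following Lindeberg's method, replace the variables $Z_{il},Z_{il}'$ in eqn. (B2), one at a time, by copies of $S_1$. By symmetry, the bound on second differences and eqn. (B1), every $b\in\mathbb R^d$ satisfies
$$\|g_**\mathrm{Law}(bZ)-g_**\mathrm{Law}(bS_1)\|_{L^1}\le C|b|^\gamma .$$
So the replacements change the conditional density by at most $C\sum_i(u_i/L)^{\gamma/\alpha}$ in $L^1$.

After the replacements the conditional density is $g_{1+v}$, where $1+v=w_n+2L^{-1}\sum_{u_i>\eta}u_i$. That is,
$$v(y)=\frac{2\xi_n-\alpha\log\min(y,y_n)}L,\qquad y_n=e^{L/(2\alpha)}. \tag{C4}$$
Apply eqn. (C2). Replacing $\min(y,y_n)$ by $y$ in the linear term costs at most
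$$C\sum_l|b_l|^{\alpha/2}\int_{y_n}^\infty y^{\alpha/2}\log y\ \mu(dy)=O(n^{-c}).$$
Define
$$\mathcal R(y)=P(|V_n^*|^2\le y\mid\mathcal P)-K(y)-\frac1L\Big\{\tilde K(y)-\frac4\alpha\,\xi_n\kappa(y)\Big\}.$$
We have shown that
$$\sup_y|\mathcal R(y)|\le C\Big\{\frac{1+\xi_n^2}{L^2}+\sum_i(u_i/L)^{\gamma/\alpha}\Big\}. \tag{C5}$$

The right side has infinite mean, so large values of $u_1$ need a separate argument. Put $\epsilon=\omega^{-1/3}$, so that $\epsilon L\ge1$. By §B.1 and eqn. (C5),
$$E\{|\mathcal R(xS_0^2)|;\,u_1\le\epsilon L\}\le C(\epsilon+\epsilon^{\gamma/\alpha-1})/L .$$

On $\{u_1>\epsilon L\}$ we have $(xS_0^2)^{\alpha/4}\ge\omega u_1/L\ge1$. Using eqns. (B3) and (C3) and the bound on $1-K$, we get
$$|\mathcal R(xS_0^2)|\le C\Big(1+\frac{|\xi_n|}L\Big)\frac L{\omega u_1}+\frac CL .$$
On this event $E(|\xi_n|\mid u_1)\le Cu_1$. Hence
$$E\{|\mathcal R(xS_0^2)|;\,u_1>\epsilon L\}\le C\int_{\epsilon L}^\infty\Big(\frac L{\omega u}+\frac1\omega+\frac1L\Big)\frac{du}{u^2}\le\frac C{\omega\epsilon^2L}=\frac{C\omega^{-1/3}}L .$$
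Finally, replacing $\xi_n$ by $\xi$ costs $O(\sqrt\eta)$. Adding these bounds proves (ii). $\Box$

### *C.4 Proof of (iii)*

The conditional density of $V_n^*$ is bounded by $\sup g_*$. If $u_1>L$, then $V_n^*$ also contains an independent summand $(u_1/L)^{1/\alpha}b_lZ_{1l}$ with $b_l\neq0$, and $Z_{1l}$ has a bounded density. Projecting on $b_l$ in that case, we obtain
$$P(|V_n^*|\le y\mid\mathcal P)\le Cy\min\{1,(L/u_1)^{1/\alpha}\}.$$
Take $y=\sqrt x\,S_0$ with $\sqrt x=(\omega/L)^{2/\alpha}$. Use the conditional means of $S_0$ from §B.1, the inequality $\min(1,z)\le z^\nu$, and the substitution $u_1=Lt$. This gives
$$G_n^*(x)\le C\Big(\frac\omega L\Big)^{2/\alpha}+\frac{C\omega^{2\nu/\alpha}}L\int_0^\infty\min(t^{2\nu/\alpha},t^{\nu/\alpha})\frac{dt}{t^2}.$$
The integral is finite because $\alpha/2<\nu<\alpha$. Both exponents of $\omega$ exceed 1. $\Box$

## APPENDIX D: PROOFS OF THEOREMS 1 AND 2

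### *D.1 Properties of the Limit Laws*

Since $G(x)=EK(xS_0^2)$, we have $xG'(x)=E\kappa(xS_0^2)$. This is bounded and Lipschitz in $\log x$. It is positive because $S_0$ has a positive density on $(0,\infty)$.

The function $y^{\alpha/2}P(S_0\ge y)$ is bounded and tends to 1 as $y\to\infty$. By the series expansion of positive stable laws (Zolotarev, 1986, Ch. 2), both statements are uniform for $\alpha$ in compact subsets of $(0,2)$. Conditioning on $V$ gives
$$G(x)\sim c_Gx^{\alpha/4}\quad(x\downarrow0),\qquad c_G=E|V|^{-\alpha/2}\in(0,\infty). \tag{D1}$$

Now consider the family described after eqn. (12), with dimension at most $m'$. Each coordinate of $V'=\sum b_l'S_l'$ is distributed as a multiple of $S_1'$. All the multiples are at most 1, and one of them is at least $(m')^{-1/\alpha'}$. So the variables $|V'|$ are tight, and $E|V'|^{-s}$ is uniformly bounded for each $s\in(0,1)$. By uniform integrability, eqn. (D1) holds uniformly, with constants bounded away from zero and infinity. Hence this is a power family.

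### *D.2 Proof of Theorem 2(a) and Theorem 1*

For $x\ge L^{-4/\alpha}$, Proposition 1(i) and (ii) with $\omega=1$ give $|G_n(x)-G(x)|\le C/L$. For smaller $x$, both functions are $O(1/L)$, by monotonicity and eqn. (D1). This proves Theorem 2(a).

Next, $F_n(x)=G_n(xe^{t_n})$, where eqn. (9) gives
$$t_n=\frac2\alpha\log\frac{\log n}L=\frac2\alpha\,\frac{\log\log n}{\log n}+o\Big(\frac1{\log n}\Big).$$
By §D.1, $G(xe^{t_n})=G(x)+t_nxG'(x)+O(t_n^2)$ uniformly in $x$. With Theorem 2(a), this proves eqn. (11). Proposition 1(ii) with $\omega=\sqrt L$, and the continuity of $H$, prove eqn. (10). $\Box$

### *D.3 Proof of Theorem 2(b)*

Suppose the claim is false. Then along a subsequence there are $\Gamma_n\in\mathcal G$, $s_n>0$ and a constant $\lambda<1$ such that
$$\sup_x|G_n(x)-\Gamma_n(s_nx)|\le\lambda/L .$$
Fix a large $\omega$, and put $x_j=\{\omega^j/(c_GL)\}^{4/\alpha}$ for $j=1,2,3$. Proposition 1(i) and (ii) and eqn. (D1) give
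$$\limsup_n|LG_n(x_j)-(\omega^j-1)|\le C\omega^{-c}.$$
Along a further subsequence, $L\Gamma_n(s_nx_j)\to y_j$, where
$$|y_j-(\omega^j-1)|\le\lambda+C\omega^{-c}. \tag{D2}$$

In particular $\Gamma_n(s_nx_3)\to0$. By eqn. (12) and monotonicity, this forces $s_nx_3\to0$. Since $x_1x_3=x_2^2$, eqn. (12) now gives $y_1y_3=y_2^2$. Applying eqn. (D2) with $j=2,3$, we find
$$y_1=\frac{\{\omega^2+O(1)\}^2}{\omega^3+O(1)}=\omega+O(1/\omega).$$
Eqn. (D2) with $j=1$ then yields $1\le\lambda+C\omega^{-c}+C/\omega$. This is false for large $\omega$. $\Box$

### *D.4 Proof of Theorem 2(c)*

Absorb the factor $(n/L)^{2/\alpha}$ into $Y$, and let $\Gamma(x)=P(Y/S_0^2\le x)$. The probability $P(S_0\ge y)$ lies between two positive multiples of $\min(1,y^{-\alpha/2})$. Conditioning on $Y$ gives
$$\Gamma(tx)\ge c_1t^{\alpha/4}\,\Gamma(x),\qquad0<t\le1,$$
where $c_1>0$ depends only on $\alpha$.

By Theorem 2(a) and eqn. (D1), we can fix $\omega_1\ge1$ so that $G_n(x_1)\ge2/L$ at $x_1=(\omega_1/L)^{4/\alpha}$, for all large $n$. If $\Gamma(x_1)<1/L$, there is nothing more to prove. Otherwise take $x_0=(\omega_0/L)^{4/\alpha}$ with $\omega_0\le1$. Proposition 1(iii) gives
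$$\Gamma(x_0)-G_n(x_0)\ge\frac{c_1\omega_0/\omega_1-C\omega_0^{1+c}}L-Cn^{-c}.$$
The numerator is positive for a small fixed $\omega_0$ that does not depend on $Y$. $\Box$

## APPENDIX E: PROOF OF THEOREM 3

Let $V_n^S$ and $G_n^S$ denote $V_n^*$ and $G_n^*$ when the innovations are distributed as $S_1$. Let $\hat G_n$ be the conditional distribution function, given the data, of a simulated statistic multiplied by $(n/L)^{2/\alpha}$.

### *E.1 The Simulated Distribution*

We first show that $\sup_x|\hat G_n(x)-G_n^S(x)|$ is negligible.

Consider deterministic parameters $(\alpha_n,\beta_n)$ within $n^{-c}$ of $(\alpha,\beta_0)$. The constants in the proof of Lemma 1 are uniform for true parameters near $\beta_0$. The moments in eqn. (A1) remain bounded, and $n^{1/\alpha_n}\sim n^{1/\alpha}$. So Lemma 1 holds along this sequence, with each $b_l\in\mathbb R^m$ changed by $O(n^{-c}\rho^l)$.

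Couple the innovations of indices $\alpha_n$ and $\alpha$, up to a common scale factor, by the representation of Chambers et al. (1976),
$$S(a)=\frac{\sin aU}{(\cos U)^{1/a}}\Big\{\frac{\cos(1-a)U}{W}\Big\}^{(1-a)/a}.$$
Here $U$ is uniform on $(-\pi/2,\pi/2)$ and $W$ is an independent standard exponential variable. For $a$ near $\alpha$,
$$|\partial_a\log|S(a)||\le C(1+|\log\cos U|+|\log W|),$$
and the right side has an exponential tail.

The coupled innovations are therefore $Z_t$ and $Z_t(1+\epsilon_t)$, where $\max_{1\le t\le n}|\epsilon_t|$ is negligible. Their common signs are independent of all the $|Z_t|$ and $\epsilon_t$. On the event $\max|\epsilon_t|\le n^{-c}$, the argument of eqn. (A1) bounds the $s$th moment of the change in $c_l$, $l\geq1$, by $Cn^{1-cs}$. The relative change in $c_0$ is $O(n^{-c})$. So $V_n$ and $D_n$ change negligibly.

By Lemma 2 and eqn. (B4), the distribution function of the normalized statistic under $(\alpha_n,\beta_n)$ is within $O(n^{-c})$ of $G_n^S$. Choosing a nearly worst $(\alpha_n,\beta_n)$ for each $n$ makes this bound uniform. The claim follows, because $\hat\alpha-\alpha$ and $\hat\beta-\beta_0$ are negligible.

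### *E.2 Proof of (a) and (b)*

Let $\Pi(u)=P\{\mathrm{Bin}(N,1-u)<\tau(N+1)\}$. This is a polynomial with $\Pi(0)=0$, $\Pi(1)=1$, $\Pi'>0$ on $(0,1)$ and $\int_0^1\Pi=\tau$.

With $\tilde T=(n/L)^{2/\alpha}T_n$, §E.1 gives
$$\tau_n=E\,\Pi\{\hat G_n(\tilde T-)\}=E\,\Pi\{G_n^S(\tilde T)\}+O(n^{-c}).$$
Since $G_n^S$ is continuous, integration by parts and Lemma 2 give
$$\tau_n-\tau=\int(G_n^S-G_n^*)\,d\Pi(G_n^S)+O(n^{-c}). \tag{E1}$$
For stable innovations the integrand vanishes, which proves (a).

In general, $G_n^S$ and $G_n^*$ have the same functions $G$ and $H$. By Proposition 1(ii) with $\omega=\sqrt L$, the integrand is $O(L^{-1-c})$ when $x^{\alpha/4}\ge L^{-1/2}$. By Theorem 2(a) and eqn. (D1), it is $O(1/L)$ on the remaining set, which has $d\Pi(G_n^S)$-measure $O(L^{-1/2})$. This proves (b). $\Box$

### *E.3 Proof of (c)*

To check eqn. (1), split the convolution integral for the density at a large $z$ according to the value $y$ of $\sigma S'$.

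- The range $|y|\le\sqrt z$ gives $(\alpha/2)z^{-1-\alpha}\{1+O(z^{-c})\}$.
- The range $|y|>\sqrt z$, $|z-y|\ge z/2$ gives $O(z^{-1-\alpha-\alpha'/2})$.
- The range $|z-y|<z/2$ gives $O(z^{-1-\alpha'})$.

The density is also bounded and symmetric, so Assumption A holds.

Given $\mathcal P$, we can write $V_n^*=V_n^S+\Theta$ with independent terms, where
$$E(e^{i\zeta^T\Theta}\mid\mathcal P)=\exp\Big(-t\sum_l|b_l^T\zeta|^{\alpha'}\Big),\qquad t=2\sigma^{\alpha'}\sum_{u_i>\eta}(u_i/L)^{\alpha'/\alpha}.$$
Put $\Delta_n(y)=P(|V_n^S|^2\le y\mid\mathcal P)-P(|V_n^*|^2\le y\mid\mathcal P)$.

We claim that $\Delta_n\ge0$. Conditionally, $V_n^S=\sum b_lY_l$, where the $Y_l$ are IID and symmetric with Lévy density $\frac\alpha2\{1+v(|y|)\}|y|^{-1-\alpha}$. By eqn. (C4), $1+v$ is nonincreasing. So the $Y_l$ are self-decomposable, and hence unimodal (Yamazato, 1978).

Any finite set of the $Y_l$ therefore has a law that is a mixture of uniform laws on centred boxes. Under such a uniform law, translation cannot increase the probability of a symmetric convex set (Anderson, 1955). Apply this to the set $\{|\sum_{l\le j}b_lY_l|^2\le y\}$, with $j$ large enough that $b_1,\dots,b_j$ span $\mathbb R^d$. Letting $j\to\infty$ proves the claim.

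Let $\mathcal D$ be the operator with multiplier $-\sum_l|b_l^T\zeta|^{\alpha'}$. For $\alpha'<2$ it is a constant multiple of $\mathcal L_1$ with index $\alpha'$, and for $\alpha'=2$ it is a second-order differential operator. In both cases $\|\mathcal Dg\|_{(j)}\le C_j\|g\|_{(j+2)}$. Expanding as in eqn. (C2), first in $t$ and then in $v$, gives uniformly in $y$
$$\Delta_n(y)=tK^\circ(y)+O\Big\{t^2+\frac{t(1+|\xi_n|)}L\Big\},\qquad K^\circ(y)=-\int_{|z|^2\le y}\mathcal Dg_1 .$$

Almost surely, $\xi_n\to\xi$ and
$$L^{\alpha'/\alpha}t\to R=2\sigma^{\alpha'}\sum_iu_i^{\alpha'/\alpha}\in(0,\infty).$$
So $L^{\alpha'/\alpha}\Delta_n\to RK^\circ$ uniformly, almost surely. The function $K^\circ$ is bounded and continuous, and it is nonnegative because $\Delta_n$ is. It is not identically zero, since Parseval's identity gives
$$\int_0^\infty e^{-y}K^\circ(y)\,dy=-\int e^{-|z|^2}\mathcal Dg_1(z)\,dz>0 .$$

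Finally, $G_n^S(x)-G_n^*(x)=E\Delta_n(xS_0^2)$, and $\Pi(G_n^S)\to\Pi(G)$ weakly. Eqn. (E1) and Fatou's lemma give
$$\liminf_nL^{\alpha'/\alpha}(\tau_n-\tau)\ge E\Big[R\int K^\circ(xS_0^2)\,d\Pi\{G(x)\}\Big].$$
The right side is positive, because $\Pi(G)$ has a positive density on $(0,\infty)$. $\Box$

### *E.4 An Estimator Satisfying Eqn. (13)*

Let $\mathcal N(z)$ be the number of residuals exceeding $z$ in absolute value. Take
$$\hat\alpha=\log_2\{\mathcal N(n^{1/4})/\mathcal N(2n^{1/4})\},$$
replaced by 2 if it is undefined or outside $(0,2]$. By Appendix A,
$$|\hat Z_t-Z_t|\le C|\hat\beta-\beta_0|\sum_{j\geq0}\rho^j|Z_{t-j}|+C\rho^t\Xi .$$
By Markov's inequality, this exceeds 1 for only $O_*(1)$ values of $t$. Up to this error, $\mathcal N(z)$ lies between the corresponding counts for the innovations at levels $z+1$ and $z-1$.

For $z=n^{1/4}$ and $z=2n^{1/4}$, those counts are binomial with means $(2c_f/\alpha)nz^{-\alpha}\{1+O(n^{-c})\}$, which eventually exceed $\sqrt n$. Chebyshev's inequality now gives eqn. (13).
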